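# Path-Controllability of Formations over Time-varying Graphs: An Exact Criterion and Worst-Case Tracking Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge n+2$ agents in $\mathbb R^n$ that are steered through the edge weights of a digraph. The digraph varies measurably in time and is known in advance. Call a time interval a *window* if, in the union of the digraphs over that interval, every vertex reaches at least $n+1$ others. We prove that the system is approximately path-controllable over a path-connected, open dense set if and only if every interval is a window.

We then assume only that the intervals of length $\tau$ are windows. We consider all 1-Lipschitz target paths, including degenerate ones, from a fixed, normalized initial configuration with no $n+2$ agents on a hyperplane. Let $n\ge2$ and $K=\lceil\log_2n\rceil$. In the worst case over graphs and paths, the least tracking error has exact order $(\tau\log(1/\tau))^{1/(K+2)}$ if $n$ is a power of two, and $\tau^{1/(K+2)}$ otherwise. Our controls also attain the optimal worst-case order of $L^1$ effort. The constants depend on $N$, $n$ and the initial configuration.

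## I. Introduction

Consider agents $x_1,\dots,x_N\in\mathbb R^n$, with $N\ge n+2$, and a digraph $G(t)=(V,E(t))$ on $V=\{1,\dots,N\}$. The agents obey

$$\dot x_i=\sum_{j:\ i\to j\in E(t)}u_{ij}(t)(x_j-x_i),\qquad t\in[0,1],\tag{1}$$

where the controls $u_{ij}$ are integrable and real-valued.

Chen, Belabbas and Başar [1, Theorem 1] considered a fixed, weakly connected digraph whose maximal strong components all have at least $n+2$ vertices. They proved that (1) can approximately follow any path in a certain open dense set. Their proof checks the Lie algebra rank condition and applies a theorem of Sussmann and Liu [2]. It gives no bound on the controls, and the design of steering laws is left there as a problem. They also allow finitely many switches, provided that *each* digraph satisfies the hypothesis [1, Corollary 2]. Chen [3] extended the result to continuum ensembles, with strong connectivity required at every instant. For undirected graphs, see also [4].

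In consensus theory, connectivity is usually required only of the union of the graphs over an interval [5]. We ask how well (1) can track under such a joint condition, and at what cost. The paper strengthens the theorem of [1] in three ways.

1. We give a necessary and sufficient condition for approximate path-controllability over an arbitrary measurable time-varying digraph. Under this condition, every continuous path in the whole configuration space can be approximated, with prescribed non-degenerate endpoints met exactly.
2. For $n\ge2$, we find the exact worst-case order of the tracking error for Lipschitz paths when the condition of [1] holds only for unions over intervals of length $\tau$.
3. For $n\ge 2$, we find the exact worst-case order of the effort needed to track Lipschitz paths within $\epsilon$. This is new for fixed digraphs as well.

The rates, for a fixed non-degenerate initial configuration, are as follows. The exponents do not depend on $N$.

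| Dimension | Error for window length $\tau$ | Effort for error $\epsilon$ |
|---|---|---|
| $n=2$ | $(\tau\log(1/\tau))^{1/3}$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| $n=3$ | $\tau^{1/4}$ | $\epsilon^{-3}$ |
| $n=2^K\ge2$ | $(\tau\log(1/\tau))^{1/(K+2)}$ | $\epsilon^{-K-1}\log(1/\epsilon)$ |
| $2^{K-1}<n<2^K$ | $\tau^{1/(K+2)}$ | $\epsilon^{-K-1}$ |

The closest quantitative work concerns the complexity of nonholonomic motion planning; see Jean [6], Jean and Prandi [7], and Motta and Prandi [8]. Logarithmic corrections at singular points are known in that theory. It measures the tolerance in the sub-Riemannian distance, assumes the rank condition, and keeps all inputs available at all times. Here the tolerance is Euclidean, as in [1], and the inputs are switched on and off externally. Moreover, the target may lie in the set where the rank condition fails, and our estimates are uniform up to that set.

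Several ingredients come from elsewhere. Recursion through balanced commutators is used by Ben-Or and Cleve [9] and in the Solovay–Kitaev algorithm [10]. Nested time scales are used for tracking in [11]. Lemma 4 adapts the column-distance argument of smoothed analysis [12]. Lemma 11 uses a damped version of Goh's transformation [13].

Section II states the results and develops the tools. Section III constructs the controls, and Section IV proves the matching lower bounds. Section V concludes. Two technical proofs are in the Appendix.

## II. Preliminaries and statement of the main results

### A. Digraphs and their windows

Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$, and set
$$V_m(i):=\{j\in V\mid d(i,j)\le2^m\}.$$
This set contains $i$. A strong component is **maximal** if no edge leaves it.

**Definition 1 (Admissible digraph).** A digraph is **admissible** if every vertex has directed paths to at least $n+1$ other vertices.

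Every vertex reaches a maximal component, so admissibility means that all maximal components have at least $n+2$ vertices. This is the hypothesis of [1], without weak connectivity. A ball around $i$ gains a vertex with each unit of radius until it contains all vertices reachable from $i$. Hence, in an admissible digraph,
$$|V_m(i)|\ge\min\{2^m+1,\ n+2\}.\tag{2}$$

We assume throughout that each set $\{t\mid i\to j\in E(t)\}$ is measurable. All intervals are subintervals of $[0,1]$ of positive length.

**Definition 2 (Window).** The **union digraph** $G_J$ of an interval $J$ consists of the edges present on a subset of $J$ of positive measure. We call $J$ a **window** if $G_J$ is admissible. For $0<\tau\le1$, let $\mathcal G_\tau$ be the class of time-varying digraphs for which every interval of length $\tau$ is a window.

The extremal examples are simple. Let $G^\circ$ consist of the cycle $1\to2\to\dots\to n+2\to1$ and the edges $i\to1$ for $i>n+2$. It is admissible and weakly connected. Let $G^\circ_\tau\in\mathcal G_\tau$ present the $N$ edges of $G^\circ$ one at a time, periodically, each for a time $\tau/N$.

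### B. Configuration space

A configuration is a matrix $p\in P:=\mathbb R^{N\times n}$ with rows $x_i$. Matrices carry the Frobenius norm. With $A_{ij}:=e_i(e_j-e_i)^\top$, system (1) reads $\dot p=\sum u_{ij}A_{ij}p$.

A set of agents is **non-degenerate** if it lies in no affine hyperplane. For an admissible digraph $H$, define
$$Q_H:=\{p\mid\text{every maximal component of $H$ is non-degenerate}\},$$
$$Q_*:=\{p\mid\text{every set of $n+2$ agents is non-degenerate}\}\subseteq Q_H.$$
The first set is the one used in [1]. The complement of either set is closed and is a finite union of submanifolds of codimension at least two [1, Lemmas 4 and 5]. Thus both sets are open, dense and path-connected, and they meet every open ball in a connected set.

The **error** of a trajectory $p$ relative to a target $\hat p$ is $\max_t\|p(t)-\hat p(t)\|$. The **effort** of a control is $\|u\|_1:=\int_0^1\sum|u_{ij}|\,dt$.

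**Definition 3 (Approximate path-controllability).** System (1) is **approximately path-controllable** over $Q$ if the following holds. For every continuous $\hat p:[0,1]\to Q$, every $\epsilon>0$ and every $p_0\in Q$ with $\|p_0-\hat p(0)\|<\epsilon$, some trajectory from $p_0$ has error less than $\epsilon$.

As in [3], the initial condition belongs to $Q$. Controls are open-loop and may depend on $p_0$, $\hat p$ and $G(\cdot)$.

**Theorem 1.** *The following are equivalent.*

1. *System (1) is approximately path-controllable over some path-connected, open dense subset of $P$.*
2. *Every interval is a window.*
3. *Let $\hat p:[0,1]\to P$ be any continuous path, let $\epsilon>0$, and let $p_0,p_1\in Q_*$ satisfy $\|p_k-\hat p(k)\|<\epsilon$ for $k=0,1$. Then a bounded control steers $p_0$ exactly to $p_1$ with error less than $\epsilon$.*

*For a fixed admissible digraph $G$, item 3 holds with $Q_G$ in place of $Q_*$.*

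Condition 2 can hold even if only one edge is present at each instant. To see this, assign the edges of $G^\circ$ to disjoint measurable sets, each meeting every interval in positive measure.

For the quantitative result, put
$$K:=\lceil\log_2n\rceil,\qquad
\Lambda(\epsilon):=\begin{cases}\log(1/\epsilon)&\text{if }n=2^K,\\1&\text{if }n<2^K,\end{cases}\qquad
\Psi(\epsilon):=\epsilon^{-K-1}\Lambda(\epsilon).$$
Let $\mathcal L(p_0)$ be the set of all 1-Lipschitz paths $\hat p:[0,1]\to P$ with $\hat p(0)=p_0$. We normalize $\|p_0\|\le1/4$. The upper bounds for other sizes, speeds and horizons follow by rescaling space and time.

**Theorem 2.** *Fix $p_0\in Q_*$ with $\|p_0\|\le1/4$, and consider trajectories from $p_0$. There are $c,C,\epsilon_0>0$, depending only on $N,n,p_0$, such that the following hold for $0<\epsilon<\epsilon_0$.*

1. *Let $G(\cdot)\in\mathcal G_\tau$ with $\tau\le c\,\epsilon/\Psi(\epsilon)$. Every $\hat p\in\mathcal L(p_0)$ can be tracked with error at most $\epsilon$ and effort at most $C\Psi(\epsilon)$. For a fixed admissible digraph $G$, it suffices here that $p_0\in Q_G$.*
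2. *Let $n\ge2$. There is a path $\hat p\in\mathcal L(p_0)$, which may depend on $\epsilon$, such that:*
   - *over $G^\circ$, every control with error at most $\epsilon$ has effort at least $c\Psi(\epsilon)$;*
   - *over $G^\circ_\tau$ with $C\epsilon/\Psi(\epsilon)\le\tau\le1$, no control has error at most $\epsilon$.*

**Corollary 3.** *Let $n\ge2$ and let $p_0\in Q_*$ satisfy $\|p_0\|\le1/4$. As $\tau\to0$,*
$$\sup_{G(\cdot)\in\mathcal G_\tau}\ \sup_{\hat p\in\mathcal L(p_0)}\ \inf_u\ \max_t\|p(t)-\hat p(t)\|\ \asymp\ \big(\tau\Lambda(\tau)\big)^{1/(K+2)}.$$

*Proof.* Take $\epsilon=\lambda(\tau\Lambda(\tau))^{1/(K+2)}$. As $\tau\to0$, the ratio $\epsilon/(\tau\Psi(\epsilon))$ tends to $\lambda^{K+2}$ times a positive number depending only on $n$. Apply item 1 of Theorem 2 with $\lambda$ large, and item 2 with $\lambda$ small. ∎

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $N$ and $n$.

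### C. Widths of sub-configurations

We measure the non-degeneracy of $S\subseteq V$ by its **width**
$$w_S(p):=\min_{\|\nu\|=1,\ a\in\mathbb R}\Big(\sum_{j\in S}(\langle\nu,x_j\rangle-a)^2\Big)^{1/2}.$$
The width is 1-Lipschitz in $p$ and nondecreasing in $S$. It is positive exactly when $S$ is non-degenerate.

Let $i\in S$ and $w_S(p)>0$. Taking $a=\langle\nu,x_i\rangle$ shows that the matrix with columns $x_j-x_i$, $j\in S\setminus\{i\}$, has $n$ singular values that are at least $w_S(p)$. So every $v\in\mathbb R^n$ can be written as
$$v=\sum_{j\in S\setminus\{i\}}\lambda_j(x_j-x_i),\qquad\|\lambda\|_2\le\|v\|/w_S(p).\tag{3}$$

**Lemma 4.** *Let $\xi$ be uniformly distributed in the unit ball of $P$, and let $|S|\in\{n+1,n+2\}$. For all $p\in P$ and $\delta,t>0$,*
$$\Pr\big[w_S(p+\delta\xi)\le t\delta\big]\le Ct^{|S|-n}.$$

The proof is in the Appendix. By a union bound, we can fix $\eta=\eta(N,n)\in(0,1)$ such that every closed ball of radius $\delta$ contains a configuration $q$ with
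$$w_S(q)\ge\eta\delta\quad\text{whenever }|S|=n+1.$$
We call such a $q$ **$\delta$-spread**. The notion does not involve a digraph, which will allow us to change digraphs at spread configurations.

### D. Products of elementary moves

For $i\ne j$ and $s<1$, let $M_{ij}(s):=I+sA_{ij}$. This matrix replaces $x_i$ by $(1-s)x_i+sx_j$. Since $A_{ij}^2=-A_{ij}$,
$$M_{ij}(s)=\exp\big(-\log(1-s)A_{ij}\big).\tag{4}$$

Fix a digraph $H$ and $0<h\le1/4$. A **move** is a matrix $M_{ij}(s)$ with $i\to j$ an edge of $H$ and $|s|\le h$. A **word** is a finite sequence of moves. Its **amplitude** is the largest value of $\|\Pi-I\|$ over its partial products $\Pi$.

By (4), a move is executed by a control of constant sign and effort at most $2h$, and the configuration travels along a segment. Hence a word of amplitude $a$ started at $p$ stays within $a\|p\|$ of $p$. Concatenating a bounded number of words of amplitude $O(h)$ gives a word of amplitude $O(h)$.

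**Lemma 5.** *Let $i,j,k$ be distinct and let $|\sigma|\le h^2/5$. There are $\alpha,\beta,\alpha',\beta'\in[-h,h]$ such that*
$$M_{ik}(\sigma)=M_{ij}(\alpha')M_{jk}(\beta')M_{ij}(\alpha)M_{jk}(\beta).$$

*Proof.* Set
$$\alpha=\frac h2,\qquad\beta=\frac{\sigma(1-\alpha)}{\alpha(1-\sigma)},\qquad\beta'=\frac{-\beta}{1-\beta},\qquad\alpha'=\frac{-\alpha(1-\beta)}{1-\alpha(1-\beta)}.$$
Since $\sigma\le\alpha$, we have $|\beta|\le2h/5$. It follows that $|\beta'|,|\alpha'|\le h$.

The three rightmost factors return $x_j$ to its original position and send $x_i$ to $(1-\alpha)x_i+\alpha(1-\beta)x_j+\alpha\beta x_k$. The last factor cancels the term in $x_j$ and leaves
$$\frac{(1-\alpha)x_i+\alpha\beta x_k}{1-\alpha+\alpha\beta}=(1-\sigma)x_i+\sigma x_k.\qquad∎$$

Define $h_0:=h$ and $h_{l+1}:=h_l^2/5$.

**Proposition 6.** *Let $0\le m,l\le N$, $1\le d(i,k)\le2^{m+l}$ and $|s|\le h_l$. Then $M_{ik}(s)$ is the product of a word of length at most $Ch^{-m}$ and amplitude at most $Ch$.*

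*Proof.* If $d(i,k)=1$, one move suffices. Otherwise, choose an interior vertex $j$ of a shortest path with $d(i,j),d(j,k)\le2^{m+l-1}$.

First let $l=0$, and use induction on $m$. Put $R=\lceil20/h\rceil$ and define $\sigma<1$ by $(1-\sigma)^R=1-s$. Then $|\sigma|\le h^2/5$ and $M_{ik}(s)=M_{ik}(\sigma)^R$. Expand each factor by Lemma 5, and apply the induction hypothesis to the four resulting matrices. The length is at most $4R\cdot Ch^{1-m}=O(h^{-m})$.

Every partial product has the form $\Pi M_{ik}(\sigma)^r$, where $r\le R$ and $\Pi$ is a partial product of four words of amplitude $O(h)$. Also, $M_{ik}(\sigma)^r=M_{ik}(s')$ with $|s'|\le|s|$. So the amplitude is $O(h)$.

Now fix $m$ and use induction on $l$. Lemma 5, with $h_{l-1}$ in place of $h$, writes $M_{ik}(s)$ as four matrices covered by the case $l-1$. Length and amplitude grow by a constant factor. ∎

## III. Construction of the controls

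Fix an admissible digraph $H$ and $0<h\le1/4$. Define
$$\rho_i(p):=\max_{0\le l\le N}h_l\,w_{V_{K+l}(i)}(p),\qquad\rho(p):=\min_i\rho_i(p).$$
The function $\rho$ is 1-Lipschitz. It is positive on $Q_H$, because $V_{K+N}(i)$ contains a maximal component. It estimates how far the configuration can be displaced with $O(h^{-K})$ moves.

**Lemma 7.** *Let $\gamma\subset P$ be a segment with $\int_\gamma ds/\rho<\infty$. There is a word of length at most*
$$Ch^{-K}\Big(1+\int_\gamma\frac{ds}{\rho}\Big)$$
*that takes one end of $\gamma$ exactly to the other and stays within $Ch\max_{p\in\gamma}\|p\|$ of $\gamma$.*

*Proof.* Put $\theta=1/(4\sqrt N)$. We first show that if $0<\|q-p\|\le\theta\rho(p)$, then a word of length $O(h^{-K})$ and amplitude $O(h)$ takes $p$ to $q$.

Move the agents to their positions in $q$ one at a time. For agent $i$, choose $l$ and $S=V_{K+l}(i)$ with $h_lw_S(p)\ge\rho(p)$. The current configuration $p'$ satisfies
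$$\|p'-p\|\le\|q-p\|\le\theta h_lw_S(p),$$
so $w_S(p')\ge w_S(p)/2$. By (3), the required displacement of agent $i$ equals $\sum_j\lambda_j(x_j'-x_i')$, with $\|\lambda\|_1\le h_l/2$.

Apply the matrices $M_{ij}(s_j)$, for $j\in S\setminus\{i\}$ in increasing order, where
$$s_j:=\frac{\lambda_j}{1-\sum_{k>j}\lambda_k}.$$
Since $\prod_{k>j}(1-s_k)=1-\sum_{k>j}\lambda_k$, they produce exactly this displacement. As $|s_j|\le h_l$, Proposition 6 applies to each of them with $m=K$. There are at most $N^2$ matrices in all, which proves the claim.

We may assume that $\gamma$ has positive length. Then $\rho>0$ on $\gamma$, since $\rho$ is Lipschitz and $1/\rho$ is integrable. Traverse $\gamma$ in steps of length $\theta\rho(p)$, where $p$ is the start of the step, shortening the last step if necessary. Along a step, $\rho\le2\rho(p)$. So each full step contributes at least $\theta/2$ to the integral, and the bound follows. ∎

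The next proposition is the main estimate. Its constant does not depend on the distance to the degenerate configurations.

**Proposition 8.** *Let $0<\delta\le h$. Let $q,q'$ be $\delta$-spread, with $\|q\|\le2$ and $\|q-q'\|\le3\delta$. Then a word of length at most $C\Psi(h)$ takes $q$ to $q'$ and stays within $Ch$ of $q$.*

*Proof.* With $\xi$ as in Lemma 4, we claim that for all $p\in P$ and $r>0$,
$$\mathbb E\,\frac1{\rho(p+r\xi)}\le\frac{C\Lambda(h)}{hr}.\tag{5}$$
Fix $i$ and let $\pi(t):=\Pr[\rho_i(p+r\xi)\le thr]$. Then
$$\mathbb E\,\frac{hr}{\rho_i(p+r\xi)}\le1+\int_0^1\frac{\pi(t)}{t^2}\,dt.\tag{6}$$

If $n<2^K$, then $|V_K(i)|\ge n+2$ by (2). Lemma 4 gives $\pi(t)\le Ct^2$, so (6) is bounded.

If $n=2^K$, then $|V_K(i)|\ge n+1$ and $|V_{K+1}(i)|\ge n+2$. Lemma 4, applied to the terms $l=0$ and $l=1$ of $\rho_i$, gives
$$\pi(t)\le C\min\{t,\ t^2/h^2\}.$$
Splitting the integral at $t=h^2$ bounds (6) by $C\log(1/h)$. In both cases, summing over $i$ proves (5).

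Now put $r=\eta\delta/2$ and consider the polygon with successive corners $q$, $q+r\xi$, $q'+r\xi$, $q'$. On its first and last sides, every set of $n+1$ agents has width at least $r$. Thus $\rho\ge hr$ there, and each of these sides has $\int ds/\rho\le1/h$.

By (5) and Tonelli's theorem, the integral over the middle side has expectation at most $C\Lambda(h)/h$. Choose $\xi$ for which the integral obeys this bound, and apply Lemma 7 to the three sides. ∎

We now pass from words to controls over a time-varying digraph.

**Lemma 9.** *Suppose that an interval $J$ contains at least $2^{N^2}L$ windows with disjoint interiors. Then there is an admissible $H$ such that any word over $H$ of length at most $L$ can be executed during $J$ by a bounded control, with effort at most $2h$ per move.*

*Proof.* There are at most $2^{N^2}$ digraphs on $V$, so at least $L$ of the windows have the same union digraph $H$. Execute one move in each, in chronological order. For the move $M_{ij}(s)$, let $Z$ be the part of its window on which $i\to j$ is present. Set $u_{ij}=-\log(1-s)/|Z|$ on $Z$. All other control values are zero. ∎

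*Proof of Theorem 1.* Item 3 implies item 1, with $Q=Q_*$.

Assume item 2. Choose $a>0$ such that $\|p_k-\hat p(k)\|<\epsilon-2a$ for $k=0,1$. Take a partition $0=t_0<\dots<t_R=1$ on whose pieces $\hat p$ oscillates by less than $a$. Choose $q_k\in Q_*$ with $\|q_k-\hat p(t_k)\|<\epsilon-2a$, where $q_0=p_0$ and $q_R=p_1$. Both $q_k$ and $q_{k+1}$ lie in the open ball $U_k$ of radius $\epsilon-a$ around $\hat p(t_k)$.

For every admissible $H$, these two points are joined by a polygon in $Q_H\cap U_k$. Lemma 7, with $h$ small, gives a word over $H$ that joins them inside $U_k$. Let $L$ bound the lengths of these finitely many words. The interval $[t_k,t_{k+1}]$ contains arbitrarily many disjoint windows, so one of the words can be executed there by Lemma 9. This proves item 3. For a fixed $G$, only $H=G$ is needed, and the endpoints may be taken in $Q_G$.

Finally, suppose that $J=[t',t'']$ is not a window. Then there is a nonempty $S\subseteq V$, with $|S|\le n+1$, that no edge of $G_J$ leaves. On $J$, the sub-configuration $p_S$ obeys $\dot p_S=A_S(t)p_S$ with $A_S\mathbf 1=0$.

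If $|S|\ge2$, let $f(p)$ be the determinant formed by $\mathbf 1$ and the first $|S|-1$ columns of $p_S$. Then $\dot f=\operatorname{tr}(A_S)f$. If $|S|=1$, let $f$ be a coordinate of the agent in $S$, which is at rest. In either case, $f$ cannot change sign during $J$.

Every path-connected dense set contains a path with $f(\hat p(t'))>0>f(\hat p(t''))$. Such a path cannot be tracked with arbitrarily small error, so item 1 fails. ∎

*Proof of Theorem 2, item 1.* Constants may now depend on $p_0$. Let $h=1/R$ for a large integer $R$. For $0\le k\le R$, choose an $h$-spread $q_k$ within $h$ of $\hat p(kh)$. Then $\|q_k\|\le2$ and $\|q_{k+1}-q_k\|\le3h$. For every admissible $H$, Proposition 8 joins $q_k$ to $q_{k+1}$.

Since $p_0\in Q_*$, all sets of $n+2$ agents have width at least some $\mu>0$ near $p_0$. By (2), $\rho\ge\mu h_1=\mu h^2/5$ there. So Lemma 7 joins $p_0$ to $q_0$ with $O(h^{-K-1})$ moves. Prefix this word to the one from $q_0$ to $q_1$.

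For each stage $k$ and each admissible $H$, we now have a word of length at most $L=\lceil C\Psi(h)\rceil$ that stays within $Ch$ of $\hat p(kh)$. Its endpoints do not depend on $H$. The interval $[kh,(k+1)h]$ contains $\lfloor h/\tau\rfloor$ windows with disjoint interiors. Thus Lemma 9 applies at every stage if $\tau\le ch/\Psi(h)$.

The error is at most $C_0h$ for a constant $C_0$, and the effort is at most $R\cdot L\cdot2h=2L$. Taking $R=\lceil C_0/\epsilon\rceil$ gives the claim.

For a fixed $G$ and $p_0\in Q_G$, only the passage from $p_0$ to $q_0$ changes. Near $p_0$ we have $\rho\ge\mu h_N$ for some $\mu>0$. Let $r$ be the least integer with $2^{-r}h\le h_N$, so that $r=O(\log(1/h))$. For $0\le k\le r$, choose a $2^{-k}h$-spread $q^{(k)}$ within $2^{-k}h$ of $p_0$, with $q^{(0)}=q_0$.

Lemma 7 joins $p_0$ to $q^{(r)}$ with $O(h^{-K})$ moves. Proposition 8, with $\delta=2^{-k}h$, joins $q^{(k)}$ to $q^{(k-1)}$. All these words stay within $Ch$ of $p_0$. Their total effort is $O(h\log(1/h)\Psi(h))=O(\Psi(h))$. Since the digraph is fixed, they can be executed during the first stage. ∎

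## IV. Lower bounds

Let $n\ge2$. The agents on the cycle of $G^\circ$ form an autonomous subsystem, and discarding the others increases neither error nor effort. In the estimates below we therefore take $N=n+2$. The targets of any other agents are held at the origin during $[1/2,1]$.

Write $x_i=(v_i,z_i)\in\mathbb R^{n-1}\times\mathbb R$, and call $z_i$ the **height**. Choose a configuration $p^\circ$ with $\|p^\circ\|\le1/8$ and all heights zero, as follows.

- If $n<2^K$, any $n$ of the points $v_i^\circ$ are affinely independent.
- If $n=2^K$, let $r=n/2+2$, so that $d(1,r)=d(r,1)=n/2+1$. Set $v_1^\circ=v_r^\circ=0$, and let any $n$ of the points $v_i^\circ$, $i\ne r$, be affinely independent.

Each set $V_{K-1}(i)$ has $2^{K-1}+1\le n$ elements. In the second case, none of these sets contains both $1$ and $r$. Let $\mathcal C$ be the compact set of configurations with $v_i=v_i^\circ$ and $|z_i|\le1$ for all $i$. Then
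$$\text{the agents of each }V_{K-1}(i)\text{ are affinely independent throughout }\mathcal C.\tag{7}$$
We fix $p^\circ$ once for each $n$.

**Proposition 10.** *For small $\epsilon$, there is a polygonal path $\hat p:[1/2,1]\to\mathcal C$, starting at $p^\circ$ and of speed $1/2$, with the following property. Every trajectory over $G^\circ$ that stays within $2\epsilon$ of $\hat p$ on $[1/2,1]$ has effort at least $c\Psi(\epsilon)$ on that interval.*

To prove this, we remove the fast oscillations of a trajectory one scale at a time. For a zero row-sum matrix $A=\sum_{i\ne j}a_{ij}A_{ij}$, define
$$|A|_m:=\sum_{i\ne j}|a_{ij}|\,\epsilon^{-\max\{\ell(i,j)-m,\,0\}},\qquad\ell(i,j):=\lceil\log_2d(i,j)\rceil.$$

**Lemma 11.** *Let $0\le m<K$ and $D>0$. There is $D'=D'(n,D)$ such that the following holds whenever $\epsilon$ is small in terms of $n$ and $D$. Let $\hat p:[1/2,1]\to\mathcal C$ be 1-Lipschitz. Suppose that $\dot p=A(t)p$, where $A$ is integrable with zero row sums, and that $\|p-\hat p\|\le D\epsilon$. Then there is a solution of $\dot y=B(t)y$, where $B$ has zero row sums, such that*
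$$\|y-\hat p\|\le D'\epsilon,\qquad|B|_{m+1}\le D'(1+\epsilon|A|_m)\quad\text{a.e.}$$

The proof is in the Appendix.

*Proof of Proposition 10.* A trajectory over $G^\circ$ has $|A|_0=\sum|u_{ij}|$. Applying Lemma 11 for $m=0,\dots,K-1$ gives a solution of $\dot y=By$ with
$$\|y-\hat p\|\le D\epsilon,\qquad\int|B|_K\,dt\le C\big(1+\epsilon^K\|u\|_1\big),\tag{8}$$
where all integrals are over $[1/2,1]$. The constant $D$ is the same for all 1-Lipschitz targets in $\mathcal C$, so we may use it to define the target. It suffices to arrange that
$$\int|B|_K\,dt\ge c\,\Lambda(\epsilon)/\epsilon.\tag{9}$$
From now on, $(v_i,z_i)$ are the rows of $y$, and $b_{ij}$ are the off-diagonal entries of $B$.

*Case $n<2^K$.* Let all target heights equal $(t-1/2)/(2\sqrt N)$. Then $|z_j-z_1|\le2D\epsilon$, so $|\dot z_1|\le2D\epsilon|B|_K$. But $z_1$ increases by at least $1/(4\sqrt N)-2D\epsilon$. This proves (9).

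*Case $n=2^K$.* Let the target height of agent $1$ sweep back and forth between $\pm(2D+2)\epsilon$ at speed $1/2$. Keep the other target heights at zero. There are at least $c/\epsilon$ full sweeps. For every $i$,
$$|z_i|\le C\epsilon,\qquad|\dot z_i|\le C\epsilon|B|_K,\qquad\|\dot v_i\|\le C|B|_K.\tag{10}$$
In addition, $\|v_1\|,\|v_r\|\le D\epsilon$.

Let $\{k,k'\}=\{1,r\}$. The set $V_K(k)$ contains every vertex except the predecessor of $k$ on the cycle. In particular, it contains $k'$. The $n$ points $v_j$, $j\in V_K(k)\setminus\{k'\}$, are uniformly affinely independent for small $\epsilon$. Hence there is a unique $g_k\in\mathbb R^{n-1}$ with
$$z_j-z_k=\langle g_k,v_j-v_k\rangle,\qquad j\in V_K(k)\setminus\{k'\}.$$
Solving this linear system, differentiating it, and using (10) gives
$$\|g_k\|\le C\epsilon,\qquad\|\dot g_k\|\le C\epsilon|B|_K.$$

The hyperplane through these $n$ agents meets the vertical axis at height $\phi_k:=z_k-\langle g_k,v_k\rangle$. Put
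$$f:=\phi_1-\phi_r=z_1-z_r+O(\epsilon^2).$$
We have
$$\dot\phi_k=\sum_{j\ne k}b_{kj}\big[z_j-z_k-\langle g_k,v_j-v_k\rangle\big]-\langle\dot g_k,v_k\rangle.$$
The terms are bounded as follows.

- For $j\in V_K(k)\setminus\{k'\}$, the bracket vanishes.
- For $j=k'$, its absolute value is at most $|f|+C\epsilon^2$.
- For the predecessor $j$ of $k$, the bracket is $O(\epsilon)$. Here $\ell(k,j)=K+1$, so $|b_{kj}|\le\epsilon|B|_K$.
- The last term is $O(\epsilon^2|B|_K)$.

Therefore
$$|\dot f|\le C(|f|+\epsilon^2)|B|_K.$$
At the two ends of a sweep, $z_1-z_r$ has opposite signs and absolute value at least $2\epsilon$. So $f$ crosses $[-\epsilon,\epsilon]$, and the sweep contributes at least
$$\frac1C\int_{-\epsilon}^{\epsilon}\frac{df}{|f|+\epsilon^2}\ge c\log(1/\epsilon)$$
to $\int|B|_K\,dt$. Summing over the sweeps proves (9). ∎

*Proof of Theorem 2, item 2.* Let the target go straight from $p_0$ to $p^\circ$ during $[0,1/2]$, and then follow the path of Proposition 10. Its speed is at most $3/4$. The bound on the effort follows at once.

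Now suppose that a trajectory over $G^\circ_\tau$ has error at most $\epsilon$. Divide $[1/2,1]$ into at most $C(1/\tau+1/\epsilon)$ intervals, each of length at most $\epsilon$ and each carrying a single edge. Consider such an interval $[t',t'']$ whose edge $i\to j$ lies on the cycle. Only agent $i$ moves, and
$$x_i(t'')-x_j=\exp\Big(-\int_{t'}^{t''}u_{ij}\,dt\Big)\big(x_i(t')-x_j\big).$$
We have $\|x_i(t'')-x_i(t')\|\le3\epsilon$, while $\|x_i(t')-x_j\|\ge c$ by (7). Hence $|\int_{t'}^{t''}u_{ij}\,dt|\le C\epsilon$.

Replace the control by its mean on each interval. The states at the division points do not change. Between two such points, the new trajectory is a convex combination of the two states, so it stays within $2\epsilon$ of the target. Its effort on the cycle edges is at most $C(\epsilon/\tau+1)$.

Proposition 10 now gives $c\Psi(\epsilon)\le C(\epsilon/\tau+1)$. For small $\epsilon$, this forces $\tau<C'\epsilon/\Psi(\epsilon)$ for a constant $C'$. ∎

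**Remark 1.** The target just constructed is polygonal and has speed at most $3/4$. Since $P\setminus Q_*$ has codimension at least two, an arbitrarily small generic displacement of its corners other than $p_0$ puts it inside $Q_*$. The lower bounds therefore also hold, with error $\epsilon/2$, for paths in the open dense set considered in [1].

## V. Conclusions

The component condition of [1], imposed on the union digraph of every interval, characterizes approximate path-controllability of (1). When it is imposed only on intervals of length $\tau$, the worst-case error for Lipschitz targets from a fixed $p_0\in Q_*$ has order $(\tau\Lambda(\tau))^{1/(K+2)}$ for $n\ge2$. The worst-case effort for error $\epsilon$ has order $\epsilon^{-K-1}\Lambda(\epsilon)$. The logarithm appears when $n=2^K$ because a ball of radius $2^K$ may then contain only $n+1$ agents, and $n+1$ agents degenerate in codimension one.

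Three questions are not settled here: the sharp rates for $n=1$, the rates for each individual digraph, and the error attainable when the switching is not known in advance.

## Appendix

*Proof of Lemma 4.* By homogeneity, take $\delta=1$. Suppose that $w_S(p+\xi)\le t$, with minimizing unit vector $\nu$, and choose $k$ with $|\nu_k|\ge n^{-1/2}$. Then column $k$ of $(p+\xi)_S$ lies within $\sqrt n\,t$ of the span of $\mathbf 1$ and the other $n-1$ columns. This span has dimension at most $n$.

Fix $k$ and all entries of $\xi$ outside column $k$ of $\xi_S$. The condition confines that column to the part of $[-1,1]^{|S|}$ within $\sqrt n\,t$ of an $n$-dimensional affine subspace. This set has volume at most $Ct^{|S|-n}$. Integrate over the other entries, sum over $k$, and divide by the volume of the unit ball. ∎

*Proof of Lemma 11.* Constants may depend on $D$. Let $\mathbb A_m$ be the span of the $A_{ij}$ with $\ell(i,j)\le m$. The triangle inequality for $d$ gives $\mathbb A_m\mathbb A_m\subseteq\mathbb A_{m+1}$ for every $m$. It follows that, for $F\in\mathbb A_m$ and every zero row-sum matrix $Z$,
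$$|FZ|_{m+1}+|ZF|_{m+1}\le C\|F\|\,|Z|_m.\tag{11}$$
Indeed, it suffices to take $Z=A_{jk}$. With $m'=\max\{m,\ell(j,k)\}$, both products lie in $\mathbb A_{m'+1}$. On that space, the weights of $|\cdot|_{m+1}$ are at most $\epsilon^{m-m'}=|A_{jk}|_m$.

Row $i$ of $Fp$ is $\sum_{j\in V_m(i)}F_{ij}(x_j-x_i)$. By (7) and compactness, for $p$ close to $\mathcal C$,
$$\|F\|\le C\|Fp\|\qquad\text{for all }F\in\mathbb A_m.\tag{12}$$

Split $A=A'+A''$, where $A'$ collects the terms with $\ell(i,j)\le m$. Then
$$\|A''\|\le C|A''|_{m+1}\le C\epsilon|A|_m.$$
For a constant $\Gamma$ to be chosen, put $\kappa:=\Gamma(|A|_m+1/\epsilon)$. Define $F(t)\in\mathbb A_m$ and $y$ by
$$\dot F=-A'-\kappa F,\qquad F(1/2)=0,\qquad y:=(I+F)p.$$
Then
$$\dot y=Rp,\qquad R:=A''+FA-\kappa F.$$

We first bound $e:=y-\hat p$. Since $Fp=e-(p-\hat p)$, inequality (12) gives $\|F\|\le C(\|e\|+\epsilon)$. Also,
$$\dot e=-\kappa e+\kappa(p-\hat p)+(A''+FA)p-\dot{\hat p}.$$
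So, with a constant $C_1$ independent of $\Gamma$,
$$\frac d{dt}\|e\|\le-\kappa\|e\|+\kappa D\epsilon+C_1(\|e\|+\epsilon)|A|_m+1\quad\text{a.e.}$$
Take $\Gamma=2C_1+1$. Then $C_1|A|_m\le\kappa/2$ and $1\le\kappa\epsilon$, and thus
$$\frac d{dt}\|e\|\le-\frac\kappa2\big(\|e\|-2(D+2)\epsilon\big).$$
Initially $\|e\|\le D\epsilon$. Hence $\|e\|\le2(D+2)\epsilon$ throughout, and $\|F\|\le C\epsilon$.

For small $\epsilon$, we can therefore set $B:=R(I+F)^{-1}$. Then $\dot y=By$ and $B\mathbf 1=0$. By (11) and the bounds above,
$$|R|_{m+1}\le C(1+\epsilon|A|_m).$$

It remains to compare $B$ with $R$. Since $\epsilon|Z|_m\le|Z|_{m+1}$, inequality (11) gives $|ZF|_{m+1}\le C|Z|_{m+1}$. Write
$$B=\sum_{k=0}^{N-1}R(-F)^k+R(-F)^N(I+F)^{-1}.$$
Each term of the sum has $|\cdot|_{m+1}$-norm at most $C|R|_{m+1}$. The remainder has zero row sums and Frobenius norm at most $C\epsilon^N\|R\|$, while no weight exceeds $\epsilon^{-N}$. Thus $|B|_{m+1}\le C|R|_{m+1}$, as required. ∎
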